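# Bounds Consistency Between the Integers and the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds(ℤ) and bounds(ℝ) consistency differ only in the ring from which supports are drawn. We ask what the other subrings of ℝ give, and answer the question for systems of linear equations. The resulting notions correspond to sets of primes, and the strongest one other than bounds(ℤ) is bounds(ℤ[√2]). For a single equation with coprime coefficients we determine exactly when two notions are equivalent. We then compare the cost of enforcing them on range domains with bounds written in binary. For a single equation, where bounds(ℤ) is NP-hard, every other notion can be enforced in polynomial time, under a mild computability condition on the ring. For a system with two degrees of freedom, treated as one constraint, the order is reversed: bounds(ℤ) is polynomial, and every other notion, including bounds(ℝ), is NP-hard to enforce.

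## 1 Introduction

Finite domain solvers commonly propagate arithmetic constraints by asking that the least and greatest value of each variable extend to a solution, called a *support*. Choi, Harvey, Lee and Stuckey [5] observed that this has three meanings. A support may have to lie in the domains (bounds(𝒟)), be an integer vector between the bounds (bounds(ℤ)), or be a real vector between the bounds (bounds(ℝ)). They gave sufficient conditions for the notions to agree. They also showed that bounds(ℤ) is NP-complete to check for a linear equation, whereas bounds(ℝ) takes linear time.

An arithmetic constraint can be interpreted in any ring between ℤ and ℝ, so two questions arise. Which notions of bounds consistency do these rings give? And does admitting more supports always make propagation cheaper?

In this paper we answer both for systems of linear equations. Section 3 classifies the notions. Section 4 finds the single equations on which they agree. Section 5 determines the cost of *enforcing* bounds($S$) consistency on range domains with binary bounds in two cases.

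| | $S=\mathbb Z$ | $S\ne\mathbb Z$ |
|---|---|---|
| one equation | NP-hard [5] | polynomial, for effective $S$ |
| one system, two degrees of freedom | polynomial, by [10] | NP-hard |

Effective rings, defined below, include ℝ and ℤ[√2]. The last entry is our main result. It gives a class of linear constraints on which the weakest notion is intractable although the strongest is tractable.

## 2 Background

A *linear constraint* is a system $Ax=b$ with integer data in variables $x_1,\dots,x_n$, regarded as one constraint. It has $n-\operatorname{rank}A$ *degrees of freedom*.

A *domain* assigns to each $x_i$ a nonempty integer range $[l_i..u_i]$, with bounds written in binary. Its *box* is $\prod_i[l_i,u_i]\subseteq\mathbb R^n$. A variable is *fixed* if $l_i=u_i$. On range domains bounds(𝒟) and bounds(ℤ) coincide [5, Proposition 8], so we do not treat them separately.

A *ring* is a subring $S$ of ℝ containing 1. Let $P(S)$ be the set of primes invertible in $S$. By Bézout's identity, a fraction in lowest terms lies in $S$ iff all prime factors of its denominator are in $P(S)$. For an integer $g\ge1$, let $g_S$ be its largest divisor with no prime factor in $P(S)$. Then $gS\cap\mathbb Z=g_S\mathbb Z$. We call $S$ *effective* if $g\mapsto g_S$ is computable in polynomial time, as it is when $P(S)$ is finite or cofinite.

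Every ring $S\neq\mathbb Z$ is dense in ℝ, because it contains a number in $(0,1)$ and all its powers.

We use two classical algorithms. Hermite normal forms can be computed in polynomial time [8], and integer linear programs with a fixed number of variables can be solved in polynomial time [10].

## 3 Notions of Bounds Consistency over Rings

**Definition 1.** A domain is *bounds($S$) consistent* for a constraint if, for every $i$ and each $\beta\in\{l_i,u_i\}$, its box contains a solution $x\in S^n$ with $x_i=\beta$.

The smallest domain containing two consistent domains is consistent, since supports remain supports. Hence a domain that has a consistent subdomain has a greatest one. To *enforce* consistency is to compute this subdomain, or to report failure if there is none.

One notion is *at least as strong as* another if every domain consistent in the first sense is consistent in the second.

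The next lemma is known [1, Corollary 2.6 and Theorem 2.7]; see also [3]. We recall its proof.

**Lemma 2.** *Let $S\ne\mathbb Z$, and let $\Pi$ be a nonempty rational polytope with affine hull $H$. Then $\Pi$ has a point over $S$ iff $H$ has one, iff $H$ has a point over $S\cap\mathbb Q$.*

**Proof.** The Hermite normal form gives a unimodular matrix $V$ and a rational vector $h$ with $H=\{V(h,z):z\in\mathbb R^e\}$. As $V$ preserves $S^n$, the space $H$ has a point over $S$ iff all entries of $h$ are in $S\cap\mathbb Q$. In that case such points are dense in $H$, so one lies in the relative interior of $\Pi$. ∎

**Proposition 3.** *Let $S,S'\ne\mathbb Z$. On linear constraints:*

1. *Bounds($S$) is at least as strong as bounds($S'$) iff $P(S)\subseteq P(S')$.*
2. *Every set of primes is $P(S)$ for some $S\ne\mathbb Z$.*
3. *If $S$ is effective, bounds($S$) consistency can be checked in polynomial time.*

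**Proof.** The real supports of a bound form a rational polytope, so Lemma 2 gives the "if" part of 1. Conversely, let $p$ be prime and consider $px+py+z=2p$ with $x,y\in[0..2]$ and $z\in[0..1]$. The solutions $(2,0,0)$ and $(0,2,0)$ support every bound except $z=1$, which needs $x+y=2-1/p$. So this domain is bounds($S$) consistent iff $p\in P(S)$.

For 2, adjoin the reciprocals of the chosen primes to ℤ[√2]. For 3, find the affine hull of each support polytope by linear programming and test the vector $h$ of Lemma 2. ∎

Thus bounds(ℝ) is the weakest notion, and bounds(ℤ[√2]) is the strongest with $S\neq\mathbb Z$. Bounds(ℤ) is strictly stronger still.

**Example 4.** Consider $2x+3y+z=3$ with $x,y\in[0..1]$ and $z\in[0..2]$. The solutions $(1,0,1)$ and $(0,1,0)$ support every bound except $z=2$. That bound has no integer support, but it has the support $(3\sqrt2-4,\;3-2\sqrt2,\;2)$.

For a single equation $\sum_i a_ix_i=a_0$ the notions have an explicit form. After negating variables and omitting zero terms, we assume $a_i>0$ for $i\geq1$. Given a domain, put

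$$w_i=a_i(u_i-l_i),\qquad L=a_0-\sum_i a_il_i,\qquad U=\sum_i a_iu_i-a_0,$$

so that $L+U=\sum_iw_i$. Let $g_i$ be the gcd of the coefficients of the unfixed variables other than $x_i$, or $0$ if there are none.

**Lemma 5.**

1. *Both bounds of $x_i$ have real supports iff $w_i\le\min(L,U)$.*
2. *For $S\ne\mathbb Z$, the domain is bounds($S$) consistent iff it is bounds(ℝ) consistent and $L,\ L-w_i\in g_iS$ for all $i$.*
3. *A bounds(ℝ) consistent domain with at most two unfixed variables is bounds(ℤ) consistent.*

**Proof.** A support of $l_i$ or $u_i$ amounts to a solution of

$$\sum_{j\ne i}a_jy_j=\lambda,\qquad 0\le y_j\le u_j-l_j,$$

with $\lambda=L$ or $\lambda=L-w_i$ respectively. A real solution exists iff $0\le\lambda\le L+U-w_i$, which gives 1.

In 2, necessity is clear. For sufficiency, if $\lambda$ is an endpoint of this interval, a corner of the box is a support. Otherwise the affine hull of the supports is the whole hyperplane in the unfixed $y_j$. It has a point over $S$ because $\lambda\in g_iS$, and Lemma 2 applies.

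In 3, the conditions of 1 force either that all variables are fixed, or that two are unfixed with $w_i=w_j=L=U$. In both cases corners support all bounds. ∎

So on one equation, bounds(ℤ[√2]) is exactly bounds(ℝ) together with a gcd test on each bound.

## 4 Conditions for Equivalence

Two notions are *equivalent for* a constraint if they have the same consistent domains. By Lemma 5(3), all notions are equivalent for equations in at most two variables. In this section $c$ is an equation

$$\sum_{i=1}^n a_ix_i=a_0,\qquad n\ge3,\quad a_1,\dots,a_n>0,\quad\gcd(a_1,\dots,a_n)=1.$$

Any equation with at least three nonzero terms and an integer solution can be put in this form. As the gcd is 1, translating a domain lets us choose $L$ to be any integer while keeping the $w_i$.

Call a prime *shared* if it divides at least two of $a_1,\dots,a_n$.

**Proposition 6.** *For $S,S'\ne\mathbb Z$, bounds($S$) and bounds($S'$) are equivalent for $c$ iff the same shared primes are invertible in $S$ and in $S'$.*

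**Proof.** If at least three variables are unfixed, each $g_i$ is a product of shared primes. So the "if" part follows from Lemma 5.

Conversely, suppose that $p\in P(S)\setminus P(S')$ divides $a_1$ and $a_2$. We may assume $p\nmid a_3$. Let $N=a_1a_2a_3$, and let $N'$ be its largest divisor prime to $p$. Fix $x_4,\dots,x_n$, and take $w_1=w_2=w_3=N$ and $L=N+N'$. Then $L,U\ge N$.

Each $g_i$ divides $N$, and $N'\in NS$, so the domain is bounds($S$) consistent. It is not bounds($S'$) consistent, since $p\mid g_3$ and $p\nmid L$. ∎

To compare with bounds(ℤ), put

$$d_i=\gcd(a_j:j\ne i),\qquad b_i=\frac{a_id_i}{d_1\cdots d_n}.$$

The $d_i$ are pairwise coprime, so the $b_i$ are integers. We call them the *reduced coefficients*.

Any $n-1$ of them have gcd 1. Indeed, a prime dividing no $d_i$ misses at least two of the $a_i$. A prime dividing $d_k$ misses $b_k$, and also misses $b_j$ for a $j\ne k$ at which its exponent in $a_j$ is least.

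**Theorem 7.** *For $S\ne\mathbb Z$, bounds($S$) and bounds(ℤ) are equivalent for $c$ iff no shared prime is invertible in $S$ and the reduced coefficients are, up to order,*

$$(1,\dots,1,m)\qquad\text{or}\qquad(1,\dots,1,2,\dots,2,2m)$$

*for some integer $m\ge1$.*

**Proof.** Bounds(ℤ[√2]) lies between the two notions. By Proposition 6 it therefore suffices to treat $S=\mathbb Z[\sqrt2]$.

*Reduction.* Let $e$ be an integer solution of $c$. Any solution $x$ over $S$ has $a_i(x_i-e_i)\in d_iS$. Since $\gcd(a_i,d_i)=1$, it has $x_i-e_i\in d_iS$. The same holds over ℤ.

So over both rings, the substitution $x_i=e_i+d_iy_i$ matches the solutions of $c$ with those of $\sum_i b_iy_i=0$. As $S\cap\mathbb Q=\mathbb Z$, in such solutions $x_i$ is an integer iff $y_i$ is. The substitution thus matches the consistent domains of both notions, and we may assume that $c$ is $\sum_i b_ix_i=0$.

*Sufficiency.* Let $b_n$ be the last entry in the displayed form, and take a bounds($S$) consistent domain. By symmetry it is enough to support an upper bound $x_i=u_i$. If $i\ne n$, set $x_n=l_n$.

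Let $J$ index the unfixed variables other than $x_i$ and $x_n$. We need integers $0\le y_j\le u_j-l_j$ with $\sum_{j\in J}b_jy_j=\lambda$, where $\lambda=L-w_i$. Since $L\ge w_i$ and $U\ge w_n$, we have $0\le\lambda\le\sum_{j\in J}w_j$.

If $J$ is empty or contains a coefficient 1, every integer in this interval is attained. Otherwise all coefficients in $J$ are 2, and every even integer in the interval is attained. In this case $b_n$ is even, hence $g_i$ is even, and so is $\lambda$ by Lemma 5(2).

*Necessity.* Suppose the notions are equivalent. Let $I$ be a set of at least three indices, any $|I|-1$ of whose coefficients have gcd 1. Choose distinct $i,j\in I$ and put $O=I\setminus\{i,j\}$. We claim:

> (∗) Every integer $\lambda$ with $0\le\lambda\le\sum_{k\in O}b_k$ is a nonnegative multiple of $b_j$ plus a subset sum of $(b_k)_{k\in O}$.

To see this, fix the variables outside $I$ and give those in $O$ two values each. Take $w_i=w_j=N$ and $L=N+\lambda$, where $N=\prod_{k\in I}b_k$. Then $L,U\ge N$ and all $g_k=1$, so the domain is bounds($S$) consistent. An integer support of $u_i$ represents $\lambda$ as claimed.

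We apply (∗) three times.

- Take all indices and $\lambda=1$. For every $i$, some coefficient other than $b_i$ equals 1. So at least two coefficients are 1.
- Suppose two coefficients $b,b'$ exceed 2. Take $I$ with coefficients $1,1,b,b'$, with $b_i=1$ and $b_j=b$. Then (∗) fails for $\lambda=2$.
- Suppose one coefficient is 2 and another is an odd $b\ge3$. Take $I$ with coefficients $1,2,b$, with $b_i=1$ and $b_j=b$. Then (∗) fails for $\lambda=1$.

Only the two displayed forms remain. ∎

**Example 8.** The equation $6x+10y+15z=a_0$ has reduced coefficients $(1,1,1)$. The equation $x_1+x_2+2x_3+2x_4+100x_5=a_0$ is already reduced. For both, bounds(ℤ[√2]) is equivalent to bounds(ℤ), while bounds(ℝ) is not.

For $S=\mathbb R$ there must be no shared prime at all, and Theorem 7 leaves just the equations with at most one non-unit coefficient. These are the equations of [5, Proposition 20].

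## 5 The Cost of Enforcing Consistency

Easy checking does not imply easy enforcing. Repeatedly moving unsupported bounds can take a number of steps proportional to the size of the ranges.

### 5.1 Tractable cases

**Proposition 9.** *For effective $S\ne\mathbb Z$, bounds($S$) consistency can be enforced on a single linear equation in polynomial time.*

**Proof.** The case $n=1$ is trivial, so let $n\ge2$. First let $S=\mathbb R$. We repeat the round below. We stop as soon as the domain is consistent, and fail as soon as $L<0$, $U<0$, or a step has no solution.

1. Replace every $u_i$ by $\min(u_i,\,l_i+\lfloor L/a_i\rfloor)$.
2. Replace every $l_i$ by $\max(l_i,\,u_i-\lfloor U/a_i\rfloor)$.
3. Take two variables with the largest $w_i$. Keeping the other ranges, shrink these two to the greatest ranges whose four bounds have real supports.

By Lemma 5(1), the condition in step 3 is a system of linear inequalities in four integer unknowns. Its solutions are closed under taking the smallest enclosing ranges. So four integer programs in four variables perform the step. No step loses a consistent subdomain.

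Let $W=L+U$ at the start of a round that does not stop. Note that $L$ and $U$ never increase. After step 1 all $w_i\le L$, so inconsistency gives $U<L$ and hence $U<W/2$. In the same way, $L<W/2$ after step 2.

After step 3, a variable outside the chosen pair has $w_i>\min(L,U)$. That variable has $w_i\le W/3$. So the round ends with $L+U<W/3+W/2=5W/6$, and the number of rounds is logarithmic.

Now let $S\neq\mathbb Z$ be any effective ring. If at most two variables are unfixed, enforcing bounds(ℝ) suffices by Lemma 5(3). Otherwise, for each unfixed $x_i$, either bound $\beta$ of $x_i$ in any bounds($S$) consistent subdomain satisfies

$$a_i(\beta-l_i)\equiv L\pmod{(g_i)_S}.$$

If this congruence has no solution, fail. Otherwise its solutions form a class $e_i+q_i\mathbb Z$. Substitute $x_i=e_i+q_iy_i$ for all unfixed $x_i$, enforce bounds(ℝ) on the equation in $y$, and translate back. No bounds($S$) consistent subdomain is lost.

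If no further variable has become fixed, the $g_i$ are unchanged and the congruences still hold for the new lower bounds and the new $L$. By Lemma 5(2) the result is then bounds($S$) consistent; fixed variables need no separate test, since every support supports them. Otherwise repeat, which happens at most $n$ times. ∎

**Proposition 10.** *For every fixed $d$, bounds(ℤ) consistency can be enforced in polynomial time on linear constraints with at most $d$ degrees of freedom. For $d\le1$ all rings give equivalent notions.*

**Proof.** The Hermite normal form shows that there are no integer solutions, or parametrizes them by at most $d$ integers. The required domain is the smallest one containing all integer solutions in the box. It is found by $2n$ integer programs in at most $d$ variables.

For $d\le1$, the real solutions in a bounds(ℝ) consistent box form a segment or a point. At an endpoint, every coordinate equals one of its bounds. So the endpoints are integer solutions that support all bounds. ∎

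### 5.2 Two degrees of freedom

**Theorem 11.** *Let $S\ne\mathbb Z$ be any ring. For linear constraints with two degrees of freedom, the following are NP-hard.*

1. *Deciding whether a domain has a bounds($S$) consistent subdomain.*
2. *Given a domain and an integer solution in its box, deciding whether a specified variable has a nonnegative upper bound after bounds($S$) consistency is enforced.*

*If $S$ is effective, both problems are NP-complete.*

We reduce from *simultaneous incongruences*. The input is a list of odd moduli $m_j\ge3$ and residues $0\le r_j<m_j$, for $1\le j\le s$. The question is whether some integer $\rho$ has $\rho\not\equiv r_j\pmod{m_j}$ for all $j$.

This is NP-hard even with polynomially bounded moduli, by the encoding of Stockmeyer and Meyer [12]. Give each variable of a 3SAT formula its own odd prime, and forbid all residues except 0 and 1. For each clause, forbid the residue that falsifies it modulo the product of its three primes.

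Let $m=\max_jm_j$ and $M=\prod_jm_j$. Put $t_0=0$, and let $t_j$ be the least multiple of $2m_j$ exceeding $t_{j-1}$. Set

$$T=t_s+1,\qquad B=20(T^2+M),\qquad\varepsilon=\frac1{40mT},\qquad c_t=\frac{t(t-1)}2 .$$

The number $T\geq7$ is polynomially bounded.

The constraint $E$ has variables $v$, $x_t$ for $1-T\le t\le T$, and $z_j$ for $1\le j\le s$. With the abbreviation $\sigma_j=2(x_{t_j}+x_{t_j+1})$, its equations are

$$x_{t+1}-x_t=\frac{v-t}{2}\qquad(1-T\le t<T),\tag{1}$$

$$m_jz_j=(m_j-1)\sigma_j+r_j-\tfrac12\qquad(1\le j\le s).\tag{2}$$

A solution is determined by the free values $x_0$ and $v$, so there are two degrees of freedom. From (1) we get

$$x_{t-1}+x_{t+1}=2x_t-\tfrac12.\tag{3}$$

Let $D_0$ give $v$ the range $[-T..T]$ and every other variable the range $[-B..B]$.

The idea is that (1) forces all $x_t$ to have one common upper bound $\zeta$. Rounding the upper bound of $z_j$ then cuts a corner off the polygon of real solutions. This cut leaves the neighbouring bounds supported exactly when $4\zeta\not\equiv r_j\pmod{m_j}$.

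We prove both directions with a margin for error. A *near-solution* is a real vector within $\varepsilon$, in every coordinate, of a solution of $E$.

**Lemma 12.** *Let $\bar x_t$ and $\bar z_j$ be integer upper bounds. Suppose each is attained by a near-solution that obeys all these bounds and has $|v|\le T$. Then the incongruences are solvable.*

**Proof.** For $1-T<t<T$, apply (3) to the near-solution attaining $\bar x_t$. This gives

$$2\bar x_t\le\bar x_{t-1}+\bar x_{t+1}+\tfrac12+4\varepsilon.$$

By integrality $2\bar x_t\le\bar x_{t-1}+\bar x_{t+1}$, so the differences $\bar x_{t+1}-\bar x_t$ are nondecreasing.

At the two ends, (1) and $|v|\le T$ give

$$\bar x_T\le\bar x_{T-1}+\tfrac12+3\varepsilon,\qquad\bar x_{1-T}\le\bar x_{2-T}+\tfrac12+3\varepsilon.$$

So the last difference is at most 0 and the first is at least 0. Hence all $\bar x_t$ equal one integer $\zeta$.

Put $K_j=4(m_j-1)\zeta+r_j$. Near-solutions satisfy (2) up to an error of $5m\varepsilon$. The one attaining $\bar z_j$ has $\sigma_j\le4\zeta$, so

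$$m_j\bar z_j\le K_j-\tfrac12+5m\varepsilon<K_j.$$

The one attaining $\bar x_{t_j}$ has $x_{t_j+1}\ge\zeta-\frac12-4\varepsilon$ by (3). Thus it has $\sigma_j\ge4\zeta-1-8\varepsilon$, and

$$m_j\bar z_j\ge K_j-m_j+\tfrac12-13m\varepsilon>K_j-m_j.$$

A multiple of $m_j$ therefore lies strictly between $K_j-m_j$ and $K_j$, so $m_j\nmid K_j$. Since $K_j\equiv r_j-4\zeta\pmod{m_j}$, the integer $\rho=4\zeta$ solves the incongruences. ∎

**Lemma 13.** *If the incongruences are solvable, then $D_0$ has a subdomain $D^*$ in which $v$ has range $[-T..T]$, the upper bound of $x_0$ is positive, and each bound is attained by a real solution of $E$ that satisfies all other bounds with slack at least $1/(8m)$.*

**Proof.** Let $\rho$ be a solution. As $M$ is odd, there are integers

$$\zeta\in[3T^2,\,3T^2+M),\qquad\eta\in(-3T^2-M,\,-3T^2]$$

with $4\zeta\equiv4\eta+1\equiv\rho\pmod M$. Put

$$K_j=4(m_j-1)\zeta+r_j,\qquad K'_j=(m_j-1)(4\eta-2t_j^2)+r_j-1.$$

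Since $m_j\mid t_j$, both are congruent to $r_j-\rho\not\equiv0$ modulo $m_j$.

Define $D^*$ by $v\in[-T..T]$, $x_t\in[\eta-c_t\,..\,\zeta]$ and $z_j\in[\lambda_j..\mu_j]$, where $\lambda_j=\lceil K'_j/m_j\rceil$ and $\mu_j=\lfloor K_j/m_j\rfloor$. All these bounds lie in $[-B,B]$. The numbers

$$\theta_j=\frac{K_j-m_j\mu_j-\frac12}{m_j-1},\qquad\theta'_j=\frac{m_j\lambda_j-K'_j-\frac12}{m_j-1}$$

lie in $[\frac1{2m},\,1-\frac1{2m}]$. Every solution of $E$ satisfies

$$\mu_j-z_j=\frac{m_j-1}{m_j}\,(4\zeta-\theta_j-\sigma_j),\qquad\sigma_j=4\max(x_{t_j},x_{t_j+1})-|v-t_j|.\tag{4}$$

We first construct the supports and check their slack in the bounds of $v$ and in the bounds on their own side.

*Upper bound of $x_t$.* Take $x_t=\zeta$, and take $v\in(t-1,t)$ at distance $1/(4m)$ from the odd endpoint. The bounds of $v$ have slack at least $1/(4m)$. By (1), the $x$-values increase up to index $t$ and then decrease, in steps of at least $1/(8m)$. Each $t_j$ is even, so $|v-t_j|\ge1-1/(4m)$. By (4), $\mu_j-z_j\ge\frac23\cdot\frac1{4m}$.

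*Upper bound of $z_j$.* Take $v=t_j$ and $x_{t_j}=x_{t_j+1}=\zeta-\theta_j/4$. Then $z_j=\mu_j$, and all $x_t\le\zeta-1/(8m)$. Also $|v|\le T-1$. For $k\ne j$ we have $|v-t_k|\ge2$, so $\mu_k-z_k\ge2/3$.

*Lower bounds.* The reflection $x'_t=-x_t-c_t$, $v'=-v$ preserves (1), and it sends $\sigma_j$ to $\sigma'_j=-\sigma_j-2t_j^2$. The slacks in the lower bounds are

$$x_t-(\eta-c_t)=-\eta-x'_t,\qquad z_j-\lambda_j=\frac{m_j-1}{m_j}\,(-4\eta-\theta'_j-\sigma'_j).$$

So the two constructions above apply in the reflected coordinates, with $-\eta$ and $\theta'_j$ in place of $\zeta$ and $\theta_j$.

*Bounds of $v$.* Take $v=\pm T$ and $x_0=0$.

It remains to check the other slacks. When $|v|\le T$, equation (1) shows that any two $x$-values differ by at most $2T^2$. So the supports of upper bounds of the $x_t$ and $z_j$ have all $x_t>0$. Those of their lower bounds have all $x'_t>0$, and hence all $x_t<0$. The supports for $v$ have all $|x_t|\le2T^2$.

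By (4), a solution with all $x_t\le2T^2$ has slack at least 1 in the upper bounds of all $x_t$ and $z_j$. By reflection, one with all $x_t\ge-2T^2$ has slack at least 1 in their lower bounds. This covers every remaining case. ∎

These lemmas already prove part 1 of the theorem for $S=\mathbb R$. They do not yet cover other rings: for example, (3) has no solution in a ring without $1/2$. We remove all such divisibility obstructions by a small perturbation.

**Proof of Theorem 11.** *The perturbed constraint.* Parametrize the solutions of $E$ by $y=(y_1,y_2)=(x_0,v)$, and let $\|y\|$ denote the maximum norm. Each variable $\xi$ is an affine function

$$F_\xi(y)=\alpha_\xi y_1+\beta_\xi y_2+\gamma_\xi .$$

From $x_t=y_1+(ty_2-c_t)/2$ and (2), every $\xi\ne v$ has

$$1\le\alpha_\xi\le4,\qquad|\beta_\xi|\le2T,\qquad|\gamma_\xi|\le T^2 .$$

The number $N=2M$ is a common denominator of all these coefficients.

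Let $\kappa=\varepsilon/(2B)$. Choose a multiple $Q$ of $N^2$ with $Q\ge2N(T^2+1)/\kappa$, and define integers

$$q_\xi=Q\beta_\xi+N(\gamma_\xi+1),\qquad k_\xi=-Q\beta_\xi/N-1 .$$

No $q_\xi$ is zero, because $q_{x_0}=N$ and all other variables have $|\beta_\xi|\ge1/2$.

Next choose a multiple $R$ of $N\prod_\xi|q_\xi|$ with $R\ge2/\kappa$ and $R>B+\max_\xi|q_\xi+k_\xi|$. Put $p_\xi=R\alpha_\xi+1$. Then $p_\xi\equiv1\pmod{q_\xi}$, so $\gcd(p_\xi,q_\xi)=1$. All these numbers can be chosen with polynomial length. Define

$$G_\xi=p_\xi Y_1+q_\xi Y_2+k_\xi .$$

Under the change of parameters $Y_1=y_1/R$, $Y_2=y_2/Q+1/N$, we have

$$G_\xi-F_\xi=\frac{y_1}{R}+\frac{N(\gamma_\xi+1)\,y_2}{Q},\qquad\text{so}\qquad|G_\xi-F_\xi|\le\kappa\|y\|.\tag{5}$$

In particular $G_{x_0}$ and $G_v$ have independent linear parts, and the vectors $(G_\xi)_\xi$ form a rational plane. Let $E'$ be a system of integer equations defining this plane, found by Gaussian elimination. It has two degrees of freedom. By (5), its solutions with $\|y\|\le2B$ are near-solutions of $E$.

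We also need the following bound:

$$\text{if }|G_v|\le T\text{ and }|G_\xi|\le B\text{ for some }\xi\ne v,\text{ then }\|y\|\le2B.\tag{6}$$

Indeed, (5) gives $|y_2|\le T+\kappa\|y\|$, and then $|y_1|\le B+3T^2+(2T+1)\kappa\|y\|$. Since $(2T+1)\kappa\le1/4$, we obtain $\|y\|\le\frac43(B+3T^2)\le2B$.

*Part 1.* Suppose $D_0$ has a bounds($S$) consistent subdomain for $E'$. By (6) its supports are near-solutions, so the incongruences are solvable by Lemma 12.

Conversely, suppose they are solvable. We show that $D^*$ is bounds($S$) consistent for $E'$. Let $b$ be a bound of $\xi$, and start from the support given by Lemma 13, which has $\|y\|\le B$. Vary $y_1$ by at most $\varepsilon$, or vary $y_2$ if $\xi=v$.

Then $F_\xi$ takes all values in $[b-\varepsilon,b+\varepsilon]$. By (5) and continuity, $G_\xi=b$ at some point of this variation. At that point each coordinate of the solution of $E'$ differs from the original support by at most $(2T+1)\varepsilon<1/(8m)$. So the line $G_\xi=b$ contains an open segment on which all bounds hold.

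Since $\gcd(p_\xi,q_\xi)=1$, this line contains an integer point $Y^0$. The points $Y^0+\tau(q_\xi,-p_\xi)$ with $\tau\in S$ are dense in the line, so one lies on the segment. At that point every coordinate of the solution is in $S$, as required.

*Part 2.* Let $e$ be the integer solution of $E'$ with $Y_2=1$ and $Y_1=-q_v-k_v$. As $p_v=1$, we have $e_v=0$. Moreover $Y_1=-Q-N+Q/N+1\le-1$. For $\xi\ne v$ we have $p_\xi>R$, and therefore $e_\xi<-B$.

Let $D_1$ give $v$ the range $[-T..T]$ and each other $\xi$ the range $[e_\xi..B]$. Its box contains $e$.

If the incongruences are solvable, take $D^*$ and decrease the lower bound of each $\xi\ne v$ to $e_\xi$. The old supports remain valid, and $e$ supports the new bounds. So enforcing on $D_1$ leaves $x_0$ with a positive upper bound.

Conversely, suppose a bounds($S$) consistent subdomain of $D_1$ gives $x_0$ a nonnegative upper bound. By (6) and (5), a support of that bound has $\|y\|\le2B$, $y_1\ge-\varepsilon$ and $|y_2|\le T+\varepsilon$. All its coordinates are therefore at least $-4T^2-\varepsilon>-B$. Hence all upper bounds of the subdomain lie in $[-B,B]$. By (6) their supports are near-solutions, and Lemma 12 shows that the incongruences are solvable.

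Finally, for effective $S$ both problems are in NP: guess a subdomain and check it by Proposition 3. ∎

The reduction does not depend on $S$. In part 1 it separates domains with a bounds(ℤ[√2]) consistent subdomain from domains with no bounds(ℝ) consistent subdomain. So *every* notion of consistency between these two is NP-hard to enforce, whether or not it comes from a ring.

For the reals, large coefficients are unnecessary.

**Proposition 14.** *Deciding whether a domain has a bounds(ℝ) consistent subdomain is NP-complete for linear constraints with two degrees of freedom, even if every equation has at most three variables, all with coefficients $\pm1$.*

**Proof.** Multiply (1) and (2) by 2. Each equation then has three variables, with integer coefficients of absolute value at most $4m$.

For each variable $\xi$, introduce variables $\xi^{(1)},\dots,\xi^{(4m)}$ with equations $\xi^{(1)}=\xi$ and $\xi^{(k+1)}=\xi^{(k)}+\xi$. Give $\xi^{(k)}$ the bounds of $\xi$ in $D_0$ multiplied by $k$, and replace each term $k\xi$ of $E$ by $\xi^{(k)}$. This takes polynomial time and preserves the degrees of freedom.

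A consistent subdomain for the new system restricts to one for $E$. A consistent subdomain for $E$ extends by scaling its bounds. Lemmas 12 and 13 now give hardness, and Proposition 3 gives membership in NP. ∎

## 6 Related Work

Bordeaux, Katsirelos, Narodytska and Vardi [2] proved that it is NP-complete to decide whether the bounds(ℝ) propagators of a set of linear inequalities have a nonempty common fixpoint. This is the closest earlier result to Theorem 11. In their instances a fixpoint exists iff an integer solution does, so bounds(ℤ) consistency on the conjunction is just as hard. Our instances have dimension two, where integer programming is polynomial, and this is what separates the notions.

The same authors show that separate propagation of unit-coefficient constraints is polynomial. With Propositions 10 and 14 this gives three increasing levels of pruning for unit-coefficient systems with two degrees of freedom: bounds(ℝ) on each equation, bounds(ℝ) on the system, and bounds(ℤ) on the system. Only the middle one is NP-hard to enforce. It is the limit of optimization-based bound tightening [11] with integer rounding.

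Brakensiek and Guruswami [3] introduced linear programming over rings such as ℤ[√2] in their algorithms for promise CSPs. Abdi, Cornuéjols, Guenin and Tunçel [1] developed feasibility over dense subgroups of ℝ. Lemma 2, and the feasibility test used in Proposition 3(3), come from this line of work. We have found no earlier use of these rings to define bounds consistency.

Congruence domains are due to Granger [6]. Leconte and Berstel [9] added them to a constraint solver to avoid slow convergence. Lemma 5 gives a consistency notion that corresponds to gcd reasoning on one equation, and Theorem 7 says when that reasoning achieves bounds(ℤ). The passage to reduced coefficients is a classical device for the Frobenius problem [4, 7].

## 7 Conclusion

On systems of linear equations, the rings other than ℤ give one notion of bounds consistency for each set of primes. For a single equation with coprime coefficients, we have found exactly when any two of these notions, or one of them and bounds(ℤ), agree.

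The strength of a notion does not determine the cost of enforcing it on range domains with binary bounds. Among effective rings, and unless P = NP, ℤ is the only intractable choice for one equation. It is also the only tractable choice for a system with two degrees of freedom.
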